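# When and Why the Norm Can Be Learned: Matching Muon Without Knowing the Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is steepest descent in the operator norm. On objectives that are smooth in this norm, it provably beats SGD by a factor that grows with the dimension. In such comparisons one method is told the right geometry and the other is not. We show that, up to logarithmic factors, this knowledge is worth only an *additive* number of steps.

For any prior over norms on $\mathbb R^d$, we give one algorithm for smooth nonconvex stochastic optimization that matches the rate of steepest descent in the unknown norm after a learning phase. The length of this phase is the description length of the norm times a polynomial in its dimension and distortion. Choosing among $N$ geometries therefore costs $\log N$ rather than $N$. In particular, a rotation-invariant algorithm attains both the deterministic and the stochastic term of Muon's complexity on $m\times n$ matrices, up to $O(\log^3 m)$, once the horizon exceeds a polynomial in $mn$.

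The algorithm adds Gaussian noise whose covariance is the disagreement among the candidate steps, and then searches along their mean. We also prove that the linear dependence on description length is necessary. For general norms, every algorithm needs a learning phase of length $\exp(d^{\Omega(1)})$.

## 1 Introduction

Many recent optimizers are designed by choosing a norm and taking steepest descent steps in it (Carlson et al., 2015; Bernstein and Newhouse, 2024; Pethick et al., 2025). The $\ell_\infty$ norm gives SignSGD, and the operator norm gives Muon (Jordan et al., 2024). Tao et al. (2026) proved that the choice matters. On $m\times n$ matrices with $m\le n$, under operator-norm smoothness, SGD with or without momentum needs between $m$ and $m^2$ times as many gradients as Muon. The gap persists as the target accuracy tends to zero.

Their theorem concerns particular update rules. It leaves open whether an optimizer *must be told* the geometry to obtain the speedup, or whether it can discover the geometry from the gradients it sees. Learning a linear preconditioner does not settle this. Every ellipsoid misses the operator-norm ball by a factor of $\sqrt m$, which costs a factor of $m$ in the descent guarantee. The learner has to compete with nonlinear update rules, and there are exponentially many of them.

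### 1.1 Unknown Geometry and Description Length

Suppose $F:\mathbb R^d\to\mathbb R$ has initial gap $\Delta$ and is $L$-smooth in an unknown norm $\|\cdot\|$, with gradient noise of level $\sigma$. Minibatch steepest descent in this norm finds a point with dual gradient norm at most $\epsilon$ using

$$O\Big(\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\frac{L\Delta}{\epsilon^2}\Big)\tag{1}$$

queries. Our learner has only a prior $\pi$ over candidate norms $\|\cdot\|_j$. The *description length* of the true norm is

$$\ell=\log\frac1{\pi\{j:\ \tfrac12\|u\|\le\|u\|_j\le2\|u\|\text{ for all }u\}}.\tag{2}$$

The two obvious ways to use the prior both run into trouble.

- **Trying one candidate's step.** A failed step may refute only that candidate, so the search can take $e^{\ell}$ trials.
- **Averaging the candidates' steps.** The curvature along the average contains cross terms $v_i^\top\nabla^2F\,v_j$. For an indefinite Hessian these can be large while every $v_j^\top\nabla^2F\,v_j$ is zero. The step then fails and no candidate can be blamed.

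### 1.2 Main Contributions

On the matrix problem class of Tao et al., with noise matrix $\Sigma$ and small $\epsilon$, the complexities compare as follows. Here $\widetilde O$ hides powers of $\log m$ only.

| Method | Rotation invariant on $\mathbb R^{mn}$ | Gradient queries |
|---|---|---|
| SGD, SGDM (Tao et al.) | yes | $\Theta\big(mL\Delta/\epsilon^2+m^2\Vert\Sigma\Vert_F^2L\Delta/\epsilon^4\big)$ |
| Muon (Tao et al.) | no | $\Theta\big(L\Delta/\epsilon^2+\Vert\Sigma\Vert_*^2L\Delta/\epsilon^4\big)$ |
| **This work** | **yes** | $\widetilde O\big(L\Delta/\epsilon^2+\Vert\Sigma\Vert_*^2L\Delta/\epsilon^4\big)$ |

1. **Aggregating arbitrary update rules.** One algorithm competes with any family of update rules on nonconvex objectives, at an additive cost logarithmic in the size of the family (Theorem 1).
2. **One optimizer for every norm.** The algorithm attains (1), up to logarithms, after a learning phase linear in $\ell$ (Theorem 2). This holds with or without noise and needs no structure in the norm. The last row of the table is a special case (Corollary 4).
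3. **Necessity of the learning phase.** An algorithm that comes within a factor $d^{1/6}$ of steepest descent must pay an additive $\Omega(\ell/d)$ queries, even with exact values and gradients (Theorem 3).

### 1.3 Comparison with the Separation from SGD

Corollary 4 uses the assumptions and the stationarity criterion of Tao et al., including their history-dependent oracles. It shows that their separation cannot be extended from SGD to all rotation-invariant methods.

Our results have two limits. They count oracle queries, and maintaining the weights over candidates can take exponential time. Also, the upper and lower bounds agree in their dependence on $\ell$ but differ by polynomial factors in $d$.

**Organization.** Section 2 reviews related work, and Section 3 gives the assumptions and the algorithm. Section 4 states the upper and lower bounds. Section 5 applies them to Muon. The appendices contain complete proofs.

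## 2 Related Work

**Norm-based optimizers.** Steepest descent in a prescribed norm is analyzed by Pethick et al. (2025) and Kovalev and Borodich (2025), among others. Hübler et al. (2026) and Zhang and Lin (2026) give tight bounds for Muon under moment assumptions on the noise. Xie et al. (2025) compare such methods with adaptive preconditioning. In these works the geometry is supplied to the algorithm.

**Learning the geometry.** AdaGrad (Duchi et al., 2011), multidimensional backtracking (Kunstner et al., 2023) and online scaling (Gao et al., 2025) compete with linear preconditioners. Zhuang et al. (2019) learn step sizes for nonconvex SGD through surrogate losses, and Cutkosky et al. (2023) use a randomized step to reduce nonconvex optimization to online learning. Our reduction is in the same spirit. In online convex optimization one can compete with many norms at once (Foster et al., 2017; Cutkosky, 2019), because a single gradient gives a linear loss for every candidate. We know of no earlier counterpart for smooth nonconvex objectives with overhead logarithmic in the number of norms.

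**Tools.** We use exponential weights (Freund and Schapire, 1997), Gaussian smoothing (Nesterov and Spokoiny, 2017), the Maurey–Pisier rotation (Pisier, 1986), and heat semigroup estimates (Bakry et al., 2014). Gaussian search with a learned covariance appears in evolution strategies (Hansen and Ostermeier, 2001). Bubeck et al. (2017) derive a Gaussian from an exponential-weights distribution in convex bandits.

**Lower complexity bounds.** We use the hidden-chain method of Carmon et al. (2020), and locally smoothed maxima in the style of Guzmán and Nemirovski (2015). Ou et al. (2026) and Zhou et al. (2026) show that the exponent of $\epsilon^{-2}$ is optimal already in constant dimension. Like Ou et al., we nest instances recursively to obtain a path much longer than the dimension. Our instances must in addition be easy when the norm is known.

## 3 Preliminaries

**General notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. For matrices under the operator norm, the dual is the nuclear norm. The letters $c,C$ denote positive universal constants.

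### 3.1 Optimization Geometry

The unknown norm has distortion at most a known $B\ge2$, meaning that $|u|/B\le\|u\|\le|u|$ for all $u$. Put $\lambda=\log B$.

**Assumption 1 (Gap).** The starting point satisfies $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** For all $x,y$, $\|\nabla F(x)-\nabla F(y)\|_*\le L\|x-y\|$.

**Assumption 3 (Noise).** A query at $x$ returns $\nabla F(x)+N$ with $\mathbb E[N\mid\text{past}]=0$. The mean error $\bar N$ of any $b$ consecutive queries at one point satisfies $\mathbb E[\|\bar N\|_*^2\mid\text{past}]\le\sigma^2/b$.

The past includes all random choices the algorithm has made so far. The law of the noise may depend on all of it.

### 3.2 Priors over Norms

Every candidate must satisfy $\|u\|_j\ge|u|/(2B)$ and come with a measurable choice of steepest direction. Three examples illustrate (2).

- The uniform prior on a list of $N$ norms containing the true one gives $\ell\le\log N$.
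- Suppose $\|u\|=\|\mathcal Au\|_{\rm op}$ for an unknown linear map $\mathcal A:\mathbb R^d\to\mathbb R^{p\times q}$. This covers Muon after any whitening, layerwise maxima of operator norms, and weighted sign descent. The coefficients of $\mathcal A$ lie in $[-1,1]$. Rounding them to precision $1/(2B\sqrt{dpq})$ changes $\|u\|$ by at most $\|u\|/2$. Hence a uniform prior on rounded maps gives $\ell=O(dpq\log(dpqB))$.
- For an arbitrary norm, a $\frac14$-net of the dual ball has at most $9^d$ vectors. Rounding them gives $\ell\le e^{O(d)}\log B$.

A mixture of such priors serves all three cases at once.

### 3.3 Algorithm and Evaluation Criterion

Following Tao et al., we say that $T$ queries suffice if the smallest value of $\|\nabla F\|_*$ over the first $T$ queried points has expectation at most $\epsilon$.

The algorithm is stated in units where smoothness and noise are of order one. It combines *rules* indexed by $j$. In each round, rule $j$ proposes a vector $v_j$ with $|v_j|\le B$, which may be any measurable function of $j$ and the history. Set

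$$\rho=\frac1{B\sqrt d},\qquad R=2\sqrt{\log(3B^4)},\qquad r=\lceil\log_2(4B^4)\rceil,\qquad\alpha=\frac1{90d^2B^{12}}.$$

A *probe* at $x$ draws $w\sim\mathcal N(0,I)$ and returns the oracle's reply $G$ at $x+\rho w$. A *double probe* makes two successive probes $(G,w)$ and $(G',w')$ at $x$. It returns

$$G,\qquad D=G-G',\qquad\widehat H=Dw^\top/\rho.$$

By Carathéodory's theorem, there are nodes $\theta_1,\dots,\theta_{2r+1}$ and weights $c_i\ge0$ such that

$$\sum_ic_i\,q(\theta_i)=\int_0^{\pi/2}q(\theta)\,d\theta\tag{3}$$

for every trigonometric polynomial $q$ of degree at most $r$. In particular, $\sum_ic_i=\pi/2$.

**Algorithm 1 (Disagreement descent).** Start with $y_0=x_0$ and $p_1=\pi$. In round $t=1,2,\dots$, do the following.

1. **Stabilize.** Probe at $y_{t-1}$ to get $G$, and set $x_t=y_{t-1}-G/2$.
2. **Collect.** Query at $x_t$ and collect the proposals $v_j=v_{j,t}$. Let $\bar v$ and $V$ be their mean and covariance under $p_t$. Put $M=V+\bar v\bar v^\top$.
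3. **Move.** Draw independent $z\sim\mathcal N(0,V)$ and $a,a'\sim\mathcal N(0,1)$. Put $a(\theta)=a\cos\theta+a'\sin\theta$, with derivative $\dot a(\theta)$. Make a double probe at each point $x_t+z+a(\theta_i)\bar v$ to get $G_i$ and $D_i$, and compute
$$\widehat X=\sum_ic_i\,\dot a(\theta_i)\langle G_i,\bar v\rangle.$$
Set $y_t=x_t+z+a'\bar v$ if $\widehat X<0$, and $y_t=x_t+z+a\bar v$ otherwise.
4. **Audit.** Probe at $x_t$ to get $G^\circ$. Draw $U$ uniformly from $[0,1]$, and let $\tau$ be $U^2$ or $1+U^2$ with equal probability. Draw $z'\sim\mathcal N(0,\tau M)$. Make two double probes at $x_t+z'$ to get $\widehat H$ and $\widehat H'$. Charge rule $j$ the loss
$$\xi_t(j)=-\frac{\langle G^\circ,v_j\rangle}{4R}+(v_j^\top\widehat Hv_j)(v_j^\top\widehat H'v_j)+\sum_ic_i|\dot a(\theta_i)|\,|\langle D_i,v_j\rangle|.$$
5. **Reweight.** Let $\tilde\xi_t$ be $\xi_t$ clipped to $[-1/\alpha,1/\alpha]$. Set $p_{t+1}\propto p_t\,e^{-\alpha\tilde\xi_t}$.

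A round uses $4r+9=O(\lambda)$ queries, however many rules there are.

## 4 Upper and Lower Bounds for an Unknown Norm

### 4.1 Upper Bound for Arbitrary Update Rules

Call a vector $v$ *safe* if it satisfies two conditions:

- $|\langle\nabla F(x+sv)-\nabla F(x),v\rangle|\le|s|$ for all $x$ and $s$;
- $v^\top\Gamma v\le1$ for every conditional noise covariance $\Gamma$ that the oracle can use.

If we knew a rule with safe proposals, the update $x_{t+1}=x_t-v_t$ would make the average of $\langle\nabla F(x_t),v_t\rangle$ over $K$ steps at most $\frac12+\Delta/K$. Algorithm 1 achieves nearly this for all such rules along one trajectory.

**Theorem 1 (Aggregation).** *Suppose Assumption 1 holds and $\nabla F$ is $1$-Lipschitz in the Euclidean norm. Suppose the noise satisfies $\mathbb E[N\mid\text{past}]=0$ and $\mathbb E[|N|^2\mid\text{past}]\le1$. Let $S$ be a set of rules with $\pi(S)>0$ whose proposals are always safe, and let $v_{S,t}$ be their mean proposal under $\pi(\cdot\mid S)$. Then for every $K\ge1$,*

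$$\frac1K\sum_{t=1}^K\mathbb E\langle\nabla F(x_t),v_{S,t}\rangle\le4R\left(30+\frac{\Delta+90d^2B^{12}\log(1/\pi(S))}K\right).$$

*Proof sketch.* The displacement $z+a\bar v$ is a centered Gaussian with covariance $M=\mathbb E_j[v_jv_j^\top]$. By the heat equation, its expected effect on the objective depends on the Hessian only through

$$\operatorname{tr}(M\nabla^2F)=\mathbb E_j\big[v_j^\top\nabla^2F\,v_j\big].$$

The added noise thus cancels the cross terms. Each rule is responsible only for its own curvature, and one Hessian estimate tests all rules at once.

When this trace is small, the objective is nearly harmonic in the coordinates of the Gaussian. Three things follow. The random displacement costs little on average. The slope along $\bar v$ survives, so the better of two samples on that line makes progress. Finally, the objective is close to a polynomial of degree $O(\lambda)$, so (3) compares the two samples with $O(\lambda)$ gradients. Exponential weights then competes with $S$. The full proof is in Appendix A. ∎

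### 4.2 Upper Bound for Every Norm

**Theorem 2 (Unknown norm).** *There is an algorithm with inputs $\pi,B,L,\sigma,\epsilon$ that has the following property. For every norm of distortion at most $B$ in which Assumptions 1–3 hold,*

$$O\left(\lambda\Big(1+\frac{\lambda\sigma^2}{\epsilon^2}\Big)\Big(1+\frac{\lambda L\Delta}{\epsilon^2}+d^2B^{12}\ell\Big)\right)$$

*queries suffice, where $\ell$ is the description length (2) of that norm.*

The algorithm is a rescaled Algorithm 1 with minibatches, in which every candidate norm proposes its own steepest direction. It uses neither $\Delta$ nor $\ell$. If the assumptions hold in several norms, the same run satisfies all the corresponding bounds.

### 4.3 Lower Bound

**Theorem 3 (Cost of learning the norm).** *Let $h\ge1$ and $J\ge2$ be integers with $(J^3+h)\log(2^hJ)\le cd$. There are a family of at most $2^{d2^hJ}$ norms of distortion at most $\sqrt d$, and parameters with*

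$$\frac{L\Delta}{\epsilon^2}\le C\,2^h\log(2^hJ),$$

*such that the following holds. For every randomized algorithm that receives exact values and gradients, there are a norm in the family and an objective satisfying Assumptions 1 and 2 for which $2^hJ$ queries do not suffice.*

Take $d$ large, $J=\lfloor d^{1/4}\rfloor$ and $h\le d^{1/16}$. Under the uniform prior, the description length is at most $\ell_0=d2^hJ$. Also $d^{1/6}L\Delta/\epsilon^2\le2^hJ/2$. Any guarantee of the form

$$d^{1/6}\,\frac{L\Delta}{\epsilon^2}+E$$

on this family therefore needs $E\ge\ell_0/(2d)$. Since $\ell_0$ ranges up to $2^{d^{1/16}}$, the term linear in $\ell$ in Theorem 2 cannot be replaced by $\operatorname{poly}(d)\,\ell^\gamma$ for any $\gamma<1$.

*Proof sketch.* We build $2^h$ convex problems, each with its own $J$ hidden vectors. Steepest descent in the true norm solves each one in logarithmically many steps. Without the norm, the vectors must be discovered one at a time. The hidden vectors are nearly orthogonal, so a single norm serves all the problems. A smooth binary counter with $h$ registers forces the algorithm to solve them in order, at a total gap of $O(2^h)$. The full proof is in Appendix B. ∎

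## 5 Muon Versus Rotation-Invariant Methods

An algorithm is *rotation invariant* if rotating the objective, the starting point and the oracle by an orthogonal map rotates its queries by the same map, in distribution. Such an algorithm cannot use the arrangement of the $mn$ parameters into rows and columns.

### 5.1 Matching Muon's Complexity

**Corollary 4.** *Let $m\le n$ and $\lambda_m=\log(2m)$. Suppose $F:\mathbb R^{m\times n}\to\mathbb R$ satisfies Assumptions 1 and 2 in the operator norm. Suppose the oracle is conditionally unbiased, with $\mathbb E[NN^\top\mid\text{past}]\preceq\Sigma^2$ for some $\Sigma\succeq0$. There is a rotation-invariant algorithm on $\mathbb R^{mn}$, with inputs $m,n,L,\|\Sigma\|_*,\epsilon$, for which*

$$O\left(\lambda_m^2\Big(1+\frac{\lambda_m\|\Sigma\|_*^2}{\epsilon^2}\Big)\Big(\frac{L\Delta}{\epsilon^2}+m^{10}n^4\Big)\right)$$

*queries suffice for nuclear-norm stationarity.*

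The prior is the operator norm in a uniformly random orthonormal basis of $\mathbb R^{mn}$.

### 5.2 When and Why Muon Wins

1. **Why.** Muon has the right norm built in. A rotation-invariant method can learn enough about that norm from gradients to match Muon's rate, so symmetry alone does not force the factors $m$ to $m^2$ paid by SGD.
2. **When.** Against the best rotation-invariant method, Muon's guarantee can be better by a power of $m$ only while $L\Delta/\epsilon^2$ is below a polynomial in the number of parameters. Beyond that horizon the ratio is $O(\log^3m)$, for every noise spectrum.

Practical training runs are far shorter than the horizon in Corollary 4, so the result is consistent with Muon's observed gains.

## 6 Conclusion

In smooth nonconvex optimization, not knowing the norm costs logarithmic factors and an additive learning phase. In the worst case the phase is linear in the description length of the norm, up to polynomial factors in dimension and distortion. It is polynomial for Muon's geometry and can be $\exp(d^{\Omega(1)})$ for general norms. The optimal polynomial remains open, as does the existence of a polynomial-time algorithm with the guarantee of Corollary 4.

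## Appendix A. Analysis for Disagreement Descent

### A.1 Upper Bound for Arbitrary Update Rules

Work under the hypotheses of Theorem 1, and put $f(x)=\mathbb EF(x+\rho w)$ with $w\sim\mathcal N(0,I)$. We state two lemmas, which are proved in Appendix A.3.

**Lemma 5 (Probes).** *Let $|v|\le B$. All expectations below are conditional on the history before a double probe at $x$.*

*(a) $\|\nabla^2f\|_{\rm op}\le1$, $|f-F|\le1/8$ and $|\nabla f-\nabla F|\le1/B$.*

*(b) $\mathbb EG=\nabla f(x)$, $\mathbb E|G-\nabla f(x)|^2\le2$ and $\mathbb E|D|^2\le3$.*

*(c) $\mathbb E\widehat H=\nabla^2f(x)$ and $\mathbb E(v^\top\widehat Hv)^2\le3dB^6$.*

*(d) If $v$ is safe, then $|v^\top\nabla^2f\,v|\le1$ and $\mathbb E\langle D,v\rangle^2\le4$.*

Let $\mathbb E_t$ denote expectation given the history through Step 2 of round $t$. Let $\zeta_i$ be the difference between $G_i$ and the gradient of $f$ at the point probed. Define

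$$\kappa^2=\mathbb E_t\Big[\big(\operatorname{tr}(M\nabla^2f(x_t+z'))\big)^2\Big],\qquad\mu=\mathbb E_t\sum_ic_i|\dot a(\theta_i)|\,|\langle\zeta_i,\bar v\rangle|.$$

The next lemma gives descent along $\bar v$ without requiring small curvature along $\bar v$.

**Lemma 6 (Descent from a trace bound).**

$$\mathbb E_tf(y_t)\le f(x_t)-\frac{\langle\nabla f(x_t),\bar v\rangle}{4R}+5+8\kappa+\mu.$$

**Proof of Theorem 1.** Write $\langle p,\xi\rangle=\int\xi\,dp$ and $\pi_S=\pi(\cdot\mid S)$. All iterates have finite second moments, by induction.

*Step 1: The stabilizing step.* Let $g=\nabla f(y_{t-1})$. Conditionally on the previous rounds, Lemma 5 gives

$$\mathbb Ef(x_t)\le f(y_{t-1})-\tfrac38|g|^2+\tfrac14,\qquad\mathbb E|\nabla f(x_t)|^2\le\mathbb E\big(|g|+\tfrac12|G|\big)^2\le\tfrac52|g|^2+1.$$

Combining the two and taking total expectations,

$$\mathbb Ef(x_t)\le\mathbb Ef(y_{t-1})-\tfrac17\mathbb E|\nabla f(x_t)|^2+1.\tag{4}$$

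*Step 2: The losses account for the move.* By Jensen's inequality and the unbiasedness of the two successive Hessian estimates,

$$\kappa^2\le\int\mathbb E_t\big(v_j^\top\nabla^2f(x_t+z')v_j\big)^2\,dp_t(j)=\int\mathbb E_t\big[(v_j^\top\widehat Hv_j)(v_j^\top\widehat H'v_j)\big]\,dp_t(j).$$

Given everything up to the first probe of the $i$th pair, $D_i$ has mean $\zeta_i$. Applying Jensen's inequality over $j$, and then over the second probe, gives

$$\mu\le\int\mathbb E_t\sum_ic_i|\dot a(\theta_i)|\,|\langle D_i,v_j\rangle|\,dp_t(j).$$

Since $8\kappa\le16+\kappa^2$, Lemma 6 yields

$$\mathbb E_tf(y_t)\le f(x_t)+21+\mathbb E_t\langle p_t,\xi_t\rangle.\tag{5}$$

*Step 3: Moments of the losses.* For $j\in S$, Lemma 5(d) bounds the means of the second and third terms of $\xi_t(j)$ by $1$ and $4$. Thus

$$\mathbb E_t\langle\pi_S,\xi_t\rangle\le5-\frac{\langle\nabla f(x_t),v_{S,t}\rangle}{4R}.\tag{6}$$

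For any $j$, the three terms of $\xi_t(j)$ have second moments at most $B^2(|\nabla f(x_t)|^2+2)/(16R^2)$, $9d^2B^{12}$ and $8B^2$. Hence

$$\mathbb E_t\,\xi_t(j)^2\le B^2|\nabla f(x_t)|^2+30d^2B^{12}.\tag{7}$$

*Step 4: Regret.* Jensen's inequality and the bound $e^{-s}\le1-s+s^2$ for $|s|\le1$ give

$$\log\pi(S)-\alpha\sum_t\langle\pi_S,\tilde\xi_t\rangle\le\log\int e^{-\alpha\sum_t\tilde\xi_t}\,d\pi\le\sum_t\big(-\alpha\langle p_t,\tilde\xi_t\rangle+\alpha^2\langle p_t,\tilde\xi_t^2\rangle\big).$$

Clipping changes a loss by at most $\alpha\xi_t^2$. Using (7), $3\alpha B^2\le\frac17$ and $90\alpha d^2B^{12}=1$, we obtain

$$\sum_t\mathbb E\langle p_t-\pi_S,\xi_t\rangle\le\frac1\alpha\log\frac1{\pi(S)}+K+\frac17\sum_t\mathbb E|\nabla f(x_t)|^2.\tag{8}$$

*Step 5: Telescoping.* Sum (4) and (5) over $t\le K$, and insert (6) and (8). The squared gradients cancel. Since $f(y_0)-\inf f\le\Delta+\frac14$,

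$$\frac1{4R}\sum_t\mathbb E\langle\nabla f(x_t),v_{S,t}\rangle\le\Delta+\frac14+28K+\frac1\alpha\log\frac1{\pi(S)}.$$

Replacing $\nabla f$ by $\nabla F$ changes each inner product by at most $1$. This proves the theorem. ∎

### A.2 Consequences for Norms

**Proof of Theorem 2.** Put $\delta=\epsilon/(500R)$ and $b=\max\{1,\lceil\sigma^2/\delta^2\rceil\}$. Run Algorithm 1 from the origin on

$$\bar F(u)=L\delta^{-2}F(x_0+\delta u/L).$$

Answer each query by the mean of $b$ oracle replies, divided by $\delta$. Then $\bar F$ is $1$-smooth in $\|\cdot\|$ and has gap at most $L\Delta/\delta^2$, and its noise satisfies $\mathbb E[\|N\|_*^2\mid\text{past}]\le1$. Since $\|\cdot\|\le|\cdot|\le\|\cdot\|_*$, the Euclidean hypotheses of Theorem 1 hold. Every $v$ with $\|v\|\le1$ is safe.

Let $G$ be the reply at $x_t$. Candidate $j$ proposes one half of a maximizer of $\langle G,v\rangle$ over $\|v\|_j\le1$, so $|v_j|\le B$. Let $S$ be the set in (2). For $j\in S$ we have $\|v_j\|\le1$ and $\langle G,v_j\rangle\ge\frac14\|G\|_*$. Averaging over $G$ gives

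$$\mathbb E\langle\nabla\bar F(x_t),v_j\rangle\ge\tfrac14\mathbb E\|G\|_*-\mathbb E\|N\|_*\ge\tfrac14\|\nabla\bar F(x_t)\|_*-1.$$

For $K\ge L\Delta/\delta^2+90d^2B^{12}\ell$, Theorem 1 therefore yields

$$\frac1K\sum_{t\le K}\mathbb E\|\nabla\bar F(x_t)\|_*\le4(124R+1)\le500R.$$

Multiplying by $\delta$ gives accuracy $\epsilon$ for $F$. The number of oracle calls is $(4r+9)bK$, and both $r$ and $R^2$ are $O(\lambda)$. ∎

**Proof of Corollary 4.** Put $d=mn$ and $B=2\sqrt m$.

*Noise.* Martingale orthogonality gives $\mathbb E[\bar N\bar N^\top\mid\text{past}]\preceq\Sigma^2/b$. For $\Sigma\succ0$,

$$\|\bar N\|_*^2\le\|\Sigma^{1/2}\|_F^2\,\|\Sigma^{-1/2}\bar N\|_F^2.$$

So Assumption 3 holds with $\sigma=\|\Sigma\|_*$. For singular $\Sigma$, apply this to $\Sigma+sI$ and let $s\downarrow0$.

*Prior.* Let $\pi$ be Haar measure on the orthogonal group of $\mathbb R^d$. Candidate $Q$ has norm $\|Q^\top u\|_{\rm op}$ and proposes $\frac12Q\operatorname{msign}(Q^\top G)$, where $\operatorname{msign}$ is the polar factor.

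Rotating the problem by $Q_0$ relabels candidate $Q$ as $Q_0Q$, which preserves $\pi$. Every other operation of Algorithm 1 commutes with rotations in distribution. So the algorithm is rotation invariant.

*Description length.* Let $s=1/(2\sqrt m)$. If $Q$ is within spectral distance $s$ of the identity, then

$$\big|\|Q^\top u\|_{\rm op}-\|u\|_{\rm op}\big|\le s|u|\le\tfrac12\|u\|_{\rm op}.$$

A volume argument in $\mathbb R^{d\times d}$ covers the group by $(3/s)^{d^2}$ balls of radius $s$ centered in the group. These balls have equal Haar measure, so $\ell\le d^2\log(6\sqrt m)$. Substituting into Theorem 2 finishes the proof. ∎

### A.3 Proofs of Supporting Lemmas

**Proof of Lemma 5.** Part (a) follows from smoothness and $\rho^2d=B^{-2}\le\frac14$. Unbiasedness gives $\mathbb EG=\nabla f(x)$, and

$$\mathbb E|G-\nabla f(x)|^2\le\mathbb E|G-\nabla F(x)|^2\le1+\rho^2d.$$

Gaussian integration by parts gives $\mathbb E[Gw^\top]=\rho\nabla^2f(x)$, while $\mathbb E[G'w^\top]=0$. Next write

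$$D=N-N'+\big(\nabla F(x+\rho w)-\nabla F(x+\rho w')\big).$$

Given $w$, the cross moments of these three summands vanish. Thus $\mathbb E[|D|^2\mid w]\le2+\rho^2(|w|^2+d)$, which gives $\mathbb E|D|^2\le3$. For a unit vector $e$, it also gives

$$\mathbb E\big[|D|^2\langle w,e\rangle^2\big]\le2+\rho^2(2d+2)\le3.$$

Hence $\mathbb E(v^\top\widehat Hv)^2\le3B^4/\rho^2=3dB^6$.

If $v$ is safe, the same decomposition gives $\mathbb E\langle D,v\rangle^2\le2+2B^2\rho^2d=4$. The curvature condition passes from $F$ to $f$ by averaging. ∎

**Proof of Lemma 6.** Let $A=[\bar v,\ V^{1/2}]$, so that $AA^\top=M$. Define $\phi(u)=f(x_t+Au)$ on $\mathbb R^{1+d}$. Then

$$\partial_1\phi(0)=\langle\nabla f(x_t),\bar v\rangle,\qquad\|\nabla^2\phi\|_F\le\operatorname{tr}M\le B^2.$$

We may write $z=V^{1/2}Z$ with $Z$ standard Gaussian. The two points compared in the move then correspond to $(a,Z)$ and $(a',Z)$.

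Let $W$ be standard Gaussian in $\mathbb R^{1+d}$, and let $\|\cdot\|_2$ be the $L^2$ norm under its law. We use the following standard identities (Bakry et al., 2014). If $\Phi$ has bounded second derivatives and $\Phi=\sum_k\Phi_k$ is its Hermite expansion by degree, then

$$\|\nabla\Phi\|_2^2=\sum_kk\|\Phi_k\|_2^2,\qquad\mathbb E\|\nabla^2\Phi(W)\|_F^2=\sum_kk(k-1)\|\Phi_k\|_2^2,\tag{9}$$

$$\mathbb E\,\Phi\big((u+W)/\sqrt2\big)=\sum_k2^{-k/2}\Phi_k(u).\tag{10}$$

*Step 1: Heat flow changes $\phi$ little.* Put $P_s\phi(u)=\mathbb E\phi(u+\sqrt sW)$. Let

$$\psi=\operatorname{tr}\nabla^2\phi=\operatorname{tr}\big(M\nabla^2f(x_t+A\,\cdot)\big),\qquad q(s)=P_s(\psi^2)(0).$$

By the choice of $\tau$, we have $\mathbb Eq(U^2)+\mathbb Eq(1+U^2)=2\kappa^2$. The heat equation gives

$$P_1\phi-\phi=\frac12\int_0^1P_s\psi\,ds.$$

Also $\nabla P_s\psi(u)=s^{-1/2}\mathbb E[\psi(u+\sqrt sW)W]$. Testing against a unit vector and applying Cauchy–Schwarz shows that $|\nabla P_s\psi|^2\le P_s(\psi^2)/s$.

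The variable $U^2$ has density $1/(2\sqrt s)\ge\frac12$ on $(0,1)$. Therefore

$$\max\big\{|(P_1\phi-\phi)(0)|,\ |\nabla(P_1\phi-\phi)(0)|\big\}\le\int_0^1\frac{\sqrt{q(s)}}{2\sqrt s}\,ds\le\sqrt2\,\kappa,\tag{11}$$

$$\|\nabla(P_1\phi-\phi)\|_2\le\int_0^1\frac{\sqrt{q(1+s)}}{2\sqrt s}\,ds\le\sqrt2\,\kappa.\tag{12}$$

*Step 2: Polynomial approximation.* Apply (10) to $\Phi(u)=\phi(\sqrt2u)$ to get $P_1\phi=\sum_k2^{-k/2}\Phi_k$. By (9), the part of degree above $r$ has squared gradient norm

$$\sum_{k>r}k2^{-k}\|\Phi_k\|_2^2\le2^{-r}\cdot4B^4\le1.$$

Together with (12), this gives $\phi=\Pi+e$, where $\Pi$ is a polynomial of degree at most $r$. Choose its constant term so that $e$ has mean zero. Then (9) implies

$$\|e\|_2\le\|\nabla e\|_2\le1+\sqrt2\,\kappa.$$

*Step 3: The comparison is accurate.* Let $X=\phi(a',Z)-\phi(a,Z)$. The map $\theta\mapsto\Pi(a(\theta),Z)$ is a trigonometric polynomial of degree at most $r$, so (3) integrates its derivative exactly. Thus

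$$\widehat X-X=\sum_ic_i\dot a(\theta_i)\Big(\partial_1e(a(\theta_i),Z)+\langle\zeta_i,\bar v\rangle\Big)-e(a',Z)+e(a,Z).$$

For each $\theta$, both $(a(\theta),Z)$ and $\dot a(\theta)$ are standard Gaussian. Since $\sum_ic_i\le2$, Cauchy–Schwarz gives

$$\mathbb E_t|\widehat X-X|\le4(1+\sqrt2\,\kappa)+\mu.\tag{13}$$

*Step 4: The two samples differ.* Let $\beta=\partial_1P_1\phi(0)$. This is the coefficient of $a$ in the Hermite expansion of $\phi(a,Z)$. Let $Y$ be the part of that expansion of degree at least two. Then $\mathbb E[Ya]=0$, and $\|Y\|_2\le B^2$ by (9). Put

$$\gamma^2=\mathbb E\big[a^2\mathbf 1_{|a|>R}\big]\le\sqrt6\,e^{-R^2/4}\le B^{-4}.$$

The variable $a\mathbf 1_{|a|\le R}$ has mean zero and is independent of $(a',Z)$. Hence

$$-\mathbb E\big[Xa\mathbf 1_{|a|\le R}\big]=\beta(1-\gamma^2)-\mathbb E\big[Ya\mathbf 1_{|a|>R}\big].$$

The last term has absolute value at most $B^2\gamma\le1$. Using (11),

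$$R\,\mathbb E|X|\ge\tfrac12|\beta|-1\ge\tfrac12\big(\partial_1\phi(0)-\sqrt2\,\kappa\big)-1.\tag{14}$$

*Step 5: Conclusion.* The smaller of the two sampled values has mean $P_1\phi(0)-\frac12\mathbb E|X|$. Choosing by the sign of $\widehat X$ instead of $X$ loses at most $|\widehat X-X|$. By (11), (13) and (14),

$$\mathbb E_tf(y_t)\le\phi(0)-\frac{\partial_1\phi(0)}{4R}+\Big(5+\frac1{4R}\Big)\sqrt2\,\kappa+4+\frac1{2R}+\mu.$$

Since $R\ge3$, the lemma follows. ∎

## Appendix B. Analysis for the Lower Bound

Notation in this appendix is independent of Appendix A.

### B.1 Hard Instance Geometry

Put $s=\lfloor d/(2h)\rfloor$ and $r=d-hs\ge d/2$. Write a point as $x=(y_1,\dots,y_h,z)$ with $y_i\in\mathbb R^s$ and $z\in\mathbb R^r$. For a vector $u$, let $[u]=\sqrt{1+|u|^2}$.

A *leaf* is a string $\omega\in\{0,1\}^h$. A *node of level $i$* is a string $\nu\in\{0,1\}^{i-1}$, for $1\le i\le h$. The level-$i$ node above $\omega$ is denoted $\omega_{<i}$. For $\omega\ne1^h$, let $\nu(\omega)$ be the node with $\omega=\nu(\omega)01\cdots1$. This is a bijection between those leaves and the nodes.

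**Secrets.** Draw independent uniform sign vectors, scaled to unit length:

- $b_{\omega,1},\dots,b_{\omega,J}\in\mathbb R^r$ for each leaf $\omega$;
- $\theta_\nu\in\mathbb R^s$ for each node $\nu$.

List them as $\xi_1,\dots,\xi_T$ by going through the leaves in lexicographic order and writing $b_{\omega,1},\dots,b_{\omega,J},\theta_{\nu(\omega)}$ for each. The last leaf has no $\theta$. Thus $T=2^hJ+2^h-1$ and $\xi_T=b_{1^h,J}$.

Put $\eta=1/(144J^{3/2})$. A point *hits* a secret $b$ if $|\langle b,z\rangle|>\eta|z|$. It hits a level-$i$ secret $\theta_\nu$ if $\langle\theta_\nu,y_i\rangle>|y_i|/2$. By Hoeffding's inequality and the hypothesis on $d$, a point independent of a secret hits it with probability at most

$$\max\{2e^{-\eta^2r/2},\ e^{-s/8}\}\le\frac1{8T^2}.\tag{15}$$

**The norm.** Put $c_{\omega,k}(z)=\sqrt J\langle b_{\omega,k},z\rangle$, and define

$$N(z)=\max\Big\{|z|,\ 36J\max_{\omega,\,k<J}|c_{\omega,k}(z)-c_{\omega,k+1}(z)|\Big\},\qquad\|x\|=\max\{|y|,N(z)\}.$$

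There are at most $2^{d2^hJ}$ such norms. Each lies between $|x|/\sqrt2$ and $72J^{3/2}|x|$.

**Building block 1: convex leaf problems.** For $n\ge3$ and $q=1+1/\log n$, define on $\mathbb R^n$

$$\operatorname{smax}(u)=\tfrac12+\max_{p\text{ in the simplex}}\big(\langle p,u\rangle-\tfrac12\|p\|_q^2\big).$$

This function is convex and nondecreasing, and it lies between $\max u$ and $\max u+\frac12$. Its gradient is the maximizing $p$.

The function $\frac12\|p\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ (Ball et al., 1994), and $\|\cdot\|_1\le e\|\cdot\|_q$. So $\operatorname{smax}$ is $O(\log n)$-smooth in $\ell_\infty$.

The partial derivatives of $\frac12\|p\|_q^2$ lie in $[0,1]$ on the simplex. So a coordinate more than $1$ below the maximum receives weight zero. It can be deleted, keeping $q$ fixed, without changing the value or the gradient.

Let $f_\omega(z)$ be the $\operatorname{smax}$ of the following *pieces*, where $\omega'$ ranges over all leaves and $k<J$:

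$$1+[z],\qquad18\big(\mathbf 1_{\omega'=\omega}-c_{\omega',1}(z)\big),\qquad\pm36J\big(c_{\omega',k}(z)-c_{\omega',k+1}(z)\big).$$

Then $f_\omega$ is convex, $f_\omega\ge N$, and $|f_\omega-f_{\omega'}|\le18$.

**Building block 2: a smooth binary counter.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\Theta(a)=3\int_0^a\chi$ and $R_i=2^{(h-i)/2}$. Define

$$\Lambda_i(a)=\Theta(a)-\Theta(a-2R_i),\qquad\psi(a)=\Theta(a+3)-\Theta(a-1).$$

Both functions are nondecreasing. The ramp $\Lambda_i$ takes values in $[0,6R_i]$, vanishes for $a\le0$, and has slope $3$ on $[1,2R_i]$. The function $\psi$ takes values in $[0,12]$ and has slope $3$ on $[-2,1]$.

For a node $\nu$ of level $i$, define

$$a_\nu=2\langle\theta_\nu,y_i\rangle-[y_i],\qquad g_\nu=\chi(a_\nu/R_i-1).$$

The gates $g_\nu$ define weights on strings by $p_\varnothing=1$, $p_{\nu1}=p_\nu g_\nu$ and $p_{\nu0}=p_\nu(1-g_\nu)$.

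**The objective.** Put $D_i=30+\sum_{k>i}(6R_k+D_k)$ and $S_\omega=\chi(6-f_\omega)$. Define

$$F=\sum_i[y_i]+\sum_\omega p_\omega E_\omega,\qquad E_\omega=f_\omega-\sum_i\big(\Lambda_i(a_{\omega_{<i}})+\omega_iD_i\big)-S_\omega\,\psi(a_{\nu(\omega)}).$$

The last term is omitted for $\omega=1^h$. The choice of $D_i$ ensures that, at every point,

$$E_\omega\ge E_{\omega'}\quad\text{whenever }\omega\text{ extends }\nu0\text{ and }\omega'\text{ extends }\nu1.\tag{16}$$

### B.2 Proof of the Lower Bound

We use four lemmas, which are proved in Appendix B.3.

**Lemma 7 (Leaves).** *If $f_\omega(z)<6$, then $z$ hits $b_{\omega,J}$. Moreover, there is an event $\mathcal G$ of probability at least $3/4$ on which every $f_\omega$ has the following properties. It is $C$-Lipschitz and $C\log T$-smooth in $N$. If $f_\omega(z)\ge5$, then $N_*(\nabla f_\omega(z))\ge1/7$.*

**Lemma 8 (Regularity).** *On $\mathcal G$, $F(0)-\inf F\le C2^h$, and $F$ is $C\log T$-smooth in $\|\cdot\|$.*

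**Lemma 9 (No early stationary points).** *On $\mathcal G$, every $x$ with $\|\nabla F(x)\|_*<1/20$ hits $\xi_T$.*

**Lemma 10 (One secret per query).** *For each $t\le T$, there is a function $F_t$ determined by $\xi_1,\dots,\xi_t$. It has the same value and gradient as $F$ at every point that hits none of $\xi_t,\dots,\xi_T$.*

**Proof of Theorem 3.** Start the algorithm at the origin, and consider the run in which its $t$th query is answered using $F_t$. In this run the $t$th query is independent of $\xi_t,\dots,\xi_T$. By (15), with probability at least $3/4$, no query $t\le T$ hits any of these secrets.

On that event, Lemma 10 and induction show that this run equals the run on $F$. If $\mathcal G$ also holds, Lemma 9 shows that all $T$ queries have dual gradient norm at least $1/20$.

The two events hold together with probability at least $1/2$. So for some fixed choice of secrets in $\mathcal G$, the expected minimum gradient norm is at least $1/40$. Take $\epsilon=1/50$, and take $L$ and $\Delta$ from Lemma 8.

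Finally, divide each norm by $72J^{3/2}$, and rescale $L$ and $\epsilon$ accordingly. This leaves $L\Delta/\epsilon^2$ unchanged. The distortion is at most $102J^{3/2}$, which is at most $\sqrt d$ when $c$ is small. ∎

### B.3 Proofs of Supporting Lemmas

**Proof of Lemma 7.** Suppose $f_\omega(z)<6$. Then $|z|<5$, $c_{\omega,1}(z)>2/3$, and consecutive values $c_{\omega,k}(z)$ differ by less than $1/(6J)$. Thus $c_{\omega,J}(z)>1/2$, so $z$ hits $b_{\omega,J}$.

Let $\mathcal G$ be the event that the following two conditions hold for every leaf $\omega$.

- The vectors $b_{\omega,1},\dots,b_{\omega,J}$ have pairwise inner products at most $\eta$ in absolute value.
- The least-norm solution $z_\omega$ of $c_{\omega,1}=\dots=c_{\omega,J}=1$ hits no secret $b$ of another leaf.

The first condition puts the eigenvalues of the Gram matrix in $[\frac12,\frac32]$. So $z_\omega$ exists and $|z_\omega|^2\le2$. It is independent of the other leaves. By (15) and a union bound, $\Pr(\mathcal G)\ge3/4$.

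On $\mathcal G$, the average of $c_{\omega,k}(z)$ over $k$ is at most $\sqrt2|z|$ in absolute value. Hence $|c_{\omega,1}(z)|\le2N(z)$. Every piece is therefore $C$-Lipschitz in $N$, and the one nonlinear piece is $1$-smooth. There are $O(T)$ pieces, so the chain rule gives the stated regularity.

At $z_\omega$, the affine pieces built from leaf $\omega$ vanish, and the other affine pieces are at most $|z_\omega|/2$ in absolute value. Thus $f_\omega(z_\omega)\le4$ and $N(z_\omega)\le2$. If $f_\omega(z)\ge5$, convexity gives

$$N_*(\nabla f_\omega(z))\ge\frac{f_\omega(z)-4}{N(z)+2}\ge\frac{f_\omega(z)-4}{f_\omega(z)+2}\ge\frac17.\qquad∎$$

**Proof of Lemma 8.** The sums $T_i=\sum_{k\ge i}(6R_k+D_k)$ satisfy $T_i=2T_{i+1}+6R_i+30$, with $T_{h+1}=0$. Hence $D_i\le T_i\le CR_i^2$. Since $F(0)\le h+19$ and $F\ge-T_1-12$, the gap is at most $C2^h$.

The gradient of $F$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. We have $|\nabla a_\nu|\le3$ and

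$$\|\nabla^2a_\nu\|_{\rm op}\le\frac1{[y_i]}\le\frac1{\max\{1,a_\nu\}}.$$

So a level-$i$ gate has gradient $O(1/R_i)$ and Hessian $O(1/R_i^2)$.

Apply the product rule to $p_\nu$, and sum over the digits of $\nu$ from last to first. An undifferentiated pair of factors sums to $1$. A differentiated pair is bounded by the gate estimates. Since $\sum_{k<i}1/R_k\le C/R_i$, the sums over nodes of level $i$ satisfy

$$\sum_\nu p_\nu=1,\qquad\sum_\nu|\nabla p_\nu|\le\frac C{R_i},\qquad\sum_\nu\|\nabla^2p_\nu\|_{\rm op}\le\frac C{R_i^2}.\tag{17}$$

The same bounds hold for sums over leaves, with $R_i$ replaced by $1$. Now regroup the objective as

$$F=\sum_i[y_i]-\sum_i\sum_{\nu\text{ of level }i}p_\nu\big(\Lambda_i(a_\nu)+D_ig_\nu\big)+f_{0^h}+\sum_\omega p_\omega\big(f_\omega-f_{0^h}-S_\omega\psi(a_{\nu(\omega)})\big).$$

Measure derivatives in $\|\cdot\|$. The level-$i$ bracket has value $O(R_i^2)$, gradient $O(R_i)$ and Hessian $O(1)$. By (17), each level contributes $O(1)$ to the Hessian of $F$. By Lemma 7, the last bracket has value and gradient $O(1)$ and Hessian $O(\log T)$. The total is $O(h+\log T)=O(\log T)$. ∎

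**Proof of Lemma 9.** The dual norm is $|\nabla_yF|+N_*(\nabla_zF)$, so both terms are below $1/20$. We first show, level by level, that the gates select a single leaf.

Suppose $p_\nu=1$ for a node $\nu$ of level $i$, as holds at the root. With the other variables fixed, $F$ depends on $y_i$ only through the summand $[y_i]$ and through $a_\nu$. Let $\beta=-\partial F/\partial a_\nu$ and $\omega^-=\nu01\cdots1$. By (16), the gate contributes a nonnegative amount to $\beta$. Hence

$$\beta\ge\Lambda_i'(a_\nu)+p_{\omega^-}S_{\omega^-}\psi'(a_\nu)\ge0.\tag{18}$$

With $\hat y=y_i/[y_i]$, we have

$$\nabla_{y_i}F=(1+\beta)\hat y-2\beta\theta_\nu.$$

The inner product of this vector with $\theta_\nu$ is at most $1-\beta$, so $\beta<2$. Also, $\hat y$ is within $1/20$ of $\gamma\theta_\nu$, where $\gamma=2\beta/(1+\beta)\ge0$. There are two cases.

- If $\gamma\ge0.55$, then $\langle\theta_\nu,\hat y\rangle\ge\frac12$, so $a_\nu\ge0$.
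- If $\gamma<0.55$, then $|\hat y|\le0.6$ and $[y_i]\le1.25$. So $a_\nu=[y_i](2\langle\theta_\nu,\hat y\rangle-1)\ge-1.25\cdot1.1$.

In both cases $a_\nu\ge-2$. Since $\beta<2$, inequality (18) rules out $a_\nu\in[1,2R_i]$. So either $a_\nu>2R_i$ and $g_\nu=1$, or

$$-2\le a_\nu<1,\qquad g_\nu=0,\qquad p_{\omega^-}S_{\omega^-}<1.\tag{19}$$

By induction, $p_\omega=1$ for one leaf $\omega$. Then $\nabla_zF$ is $\nabla f_\omega$ times a scalar that is at least $1$. Lemma 7 gives $f_\omega(z)<5$, and hence $S_\omega=1$.

If $\omega\ne1^h$, this contradicts (19) at the node $\nu(\omega)$. Thus $\omega=1^h$, and Lemma 7 shows that the point hits $\xi_T$. ∎

**Proof of Lemma 10.** Fix a point that hits no secret of index at least $t$. We obtain $F_t$ by three deletions, none of which changes the value or the gradient at this point.

1. *Gates and ramps.* If $\theta_\nu$ has index at least $t$, then $a_\nu<0$. So $g_\nu$ and $\Lambda_i(a_\nu)$ vanish nearby, and we set them to zero. The weight of a leaf $\omega\ne0^h$ contains the gate of the node whose secret immediately precedes $b_{\omega,1}$. So only leaves for which $b_{\omega,1}$ has index at most $t$ remain.
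2. *The terms $S_\omega\psi$.* If $\theta_{\nu(\omega)}$ has index above $t$, then $b_{\omega,J}$ has index at least $t$ and is not hit. By Lemma 7, $f_\omega\ge6$. So $S_\omega$ and its gradient vanish, and we delete this term.
3. *Pieces.* In a remaining $f_\omega$, consider a piece that involves a secret of index above $t$. It has no constant term, and it involves only secrets of index at least $t$. Its value is therefore at most $72J^{3/2}\eta|z|=|z|/2$. This is more than $1$ below the piece $1+[z]$, so we delete it.

The resulting function involves only $\xi_1,\dots,\xi_t$. ∎
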